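# An Online Newton Method for Subcubic Rounding of Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that positions an arbitrary convex body in $\mathbb R^d$ so that it lies between balls of radii $1$ and $\tilde O(d)$ and its polar has mean width $O(d^{-1/2})$. The algorithm uses $\tilde O(d^{5/2})$ membership queries, or $\tilde O(d^2)$ evaluations of Minkowski functionals. The second bound is optimal up to logarithmic factors. Earlier methods need about $d^3$ queries. As a consequence, the volume radius of the unit ball of any norm can be computed to any fixed relative accuracy from $\tilde O(d^2)$ evaluations of the norm.

## 1 Introduction

Algorithms that work inside a convex body $K\subset\mathbb R^d$ usually begin by choosing coordinates. In the online Newton method of Fokkema, van der Hoeven, Lattimore and Mayo [2024] this choice enters the regret. They need $K$ to lie between balls of radii $1$ and $O(d)$, and their stochastic regret bound is proportional to $\max(d^{-1/2},M(K^\circ))$, where $M$ is half the mean width and $K^\circ$ is the polar body. They ask which position should be used and whether it can be found efficiently.

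Bizeul and Klartag [2025] have since shown that the isotropic position is good enough, up to a logarithm. The best algorithm for reaching it makes about $d^3$ membership queries [Liu et al., 2026], while optimising over $K$ takes only about $d^2$ [Lee et al., 2018]. We show that positioning does not need cubically many queries. Our algorithm never samples uniformly from $K$. It runs the Gaussian online Newton method on the Minkowski functional itself, with a new estimator of the Hessian.

Let $\mathbb B(r)$ be the centred euclidean ball of radius $r$, and assume $\mathbb B(1)\subset K\subset\mathbb B(R)$ with $R$ known. For $\mu$ in the interior of $K$ let
$$\pi_\mu(x)=\inf\{t>0:\mu+x/t\in K\},\qquad \pi=\pi_0 .$$
A *membership query* asks whether a point is in $K$. A *ray query* $(\mu,x)$ returns $\pi_\mu(x)$, or reports that $\mu$ is not interior. A possibly degenerate Gaussian *fits* in $K$ if it gives $K$ probability at least $9/10$. Below, $W$ is a standard Gaussian vector and $\|B\|_*$ is the sum of the singular values of $B$.

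**Theorem 1.** *There are $\kappa=\operatorname{polylog}(d,R,1/\delta)$ and a randomised polynomial-time algorithm that, with probability at least $1-\delta$, finds an affine change of coordinates after which:*

*(a) $\mathbb E[\pi(W)]\le1/3$, and $\|B\|_*\le\kappa d$ whenever $\mathcal N(z,BB^\top)$ fits in $K$;*

*(b) $\mathbb B(1)\subset K\subset\mathbb B(\kappa d)$ and $M(K^\circ)\le d^{-1/2}$;*

*(c) $1\le\operatorname{vol}(K)^{1/d}\le\kappa$.*

*In expectation it uses*
$$d^{5/2}\operatorname{polylog}(d,R,1/\delta)\ \text{ membership queries}\quad\text{or}\quad d^{2}\operatorname{polylog}(d,R,1/\delta)\ \text{ ray queries}.$$
*If it is known that $K=-K$, then the change of coordinates is linear, all ray queries have $\mu=0$, and also*

*(d) $M(K)\le\kappa\sqrt d$.*

The simplex shows that the ratio of the radii in (b) cannot in general be smaller than $d$. The number of ray queries is also optimal up to logarithmic factors, even for a much weaker goal.

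**Theorem 2.** *Let $d$ be large and $R=d^5$. Every randomised algorithm making at most $d^2/20$ membership or ray queries fails, on some symmetric $K$ and with probability at least $1/2$, to find coordinates in which $\mathbb B(1)\subset K\subset\mathbb B(d^2)$.*

For symmetric bodies, the factor $\kappa$ in (c) can be removed.

**Corollary 3.** *Let $K=-K$ and $1/d\le\varepsilon\le1$. With probability at least $2/3$, $\operatorname{vol}(K)^{1/d}$ can be computed to within a factor $1+O(\varepsilon)$ from an expected $d^2\varepsilon^{-6}\operatorname{polylog}(d,R)$ evaluations of the norm $\pi$.*

**Notation.** Gradients and Hessians are written $f'$ and $f''$, the identity matrix is $I$, and $\|\cdot\|$ is the euclidean or operator norm. The vectors $W,W_j,W_j'$ are independent standard Gaussians. Let
$$L=\lceil C_0\log(2dR/\delta)\rceil$$
with $C_0$ a large universal constant. The constants $c,C>0$ are universal and do not depend on $C_0$. A quantity is *negligible*, written $\mathsf{neg}$, if it is at most $C(dRL)^Ce^{-cL}$. Taking $C_0$ large makes it smaller than any required inverse polynomial in $dRL/\delta$. The notation $\tilde O$ hides powers of $L$.

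**Related work.** The shallow-cut ellipsoid method rounds a general body to ratio $O(d^{3/2})$ [Grötschel et al., 1988]. Ratio $O(d)$ is obtained from the isotropic position. Its cost in membership queries has fallen from $\tilde O(d^5)$ [Kannan et al., 1997] to $\tilde O(d^{7/2})$ [Jia et al., 2026], and then to the near-optimal, nearly cubic bound of Liu et al. [2026]. Sharp mean width estimates in that position are due to Bizeul [2026]. We know of no earlier subcubic bound for (b), (c) or Corollary 3 in either query model.

For symmetric bodies, part (a) describes an approximate $\ell$-position [Pisier, 1989], which Dadush and Vempala [2013] compute by convex programming. The Gaussian online Newton method is due to Lattimore and György [2023] and Fokkema et al. [2024]. Bakhtiari et al. [2026] combine it with polynomial-time positioning to obtain adversarial regret $\tilde O(d^{3/2}\sqrt n)$. Obozov et al. [2026] use it to round a sublevel set from cubically many noisy values. Nearly quadratic lower bounds are known for volume [Rademacher and Vempala, 2008] and for optimisation [Kerger, 2026; Vempala, 2026]. Like the first of these, Theorem 2 uses an intersection of random slabs.

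**Precision.** Oracles and real arithmetic are exact. Our query points can be as close together as $\exp(-\tilde O(\sqrt d))$ with membership queries and $\exp(-\tilde O(d))$ with ray queries. The results therefore do not cover noisy oracles.

**Distribution theory.** Hessians of convex functions are understood as matrix-valued measures. For convex Lipschitz $f$, integration by parts gives $\mathbb E[f''(W)]=\mathbb E[f'(W)W^\top]\succeq0$. If $f$ is a Minkowski functional, then $\langle f'(u),u\rangle=f(u)$ and every subgradient $y$ satisfies $f\ge\langle y,\cdot\rangle_+$. Hence
$$\operatorname{tr}\mathbb E[f''(W)]=\mathbb E[f(W)],\qquad \operatorname{Lip}(f)\le\sqrt{2\pi}\,\mathbb E[f(W)].\tag{1}$$
Other standard results are stated in Appendix D.

## 2 Overview of the analysis

This section is informal and is not used in the proofs.

**Online Newton step.** We start with a Gaussian $\mathcal N(\mu,\Sigma)$ that is too wide and shrink it. Let $f(u)=\pi_\mu(\Sigma^{1/2}u)$, $H=\mathbb E[f''(W)]$ and $h=\operatorname{tr}H$. While $h$ is large, we would like to add $H/h$ to the inverse covariance, in the current coordinates. Convexity shows that this does little harm relative to any Gaussian that fits in $K$. A log-determinant argument then ends the process in $\tilde O(d)$ steps. It suffices to replace $H/h$ by a random matrix $Q$ with
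$$0\preceq Q\preceq I,\qquad \mathbb E[Q]\preceq\tilde O(1)\,H/h,\qquad \mathbb E[\operatorname{tr}Q]\ge1/\tilde O(1).$$

**Challenge of noisy Hessians.** The eigenvalues of $H/h$ are typically of order $1/d$. The usual bandit estimator, a function value times $WW^\top-I$, needs about $d^3$ samples to resolve them on a rotated cube. Shrinking along gradients works for the cube but fails in general. If $f$ is the sum of a euclidean norm and a small multiple of a maximum norm, the second term can dominate the gradient while contributing almost nothing to $H$.

**Zooming in.** We draw a point from the curvature measure of $f$ and look at a neighbourhood of size $e^{-k}$. The local Hessians, normalised to have trace one, form a bounded martingale in $k$. So at a random one of $b$ scales the squared increment is $O(1/b)$, and differences of gradients behave like products with a fixed matrix.

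Then $J$ such products reveal the eigenspaces with eigenvalues near $1/J$. We use $J$ products with probability about $1/J$, so the expected number of products is logarithmic. Averaging out the remaining noise brings the cost to $\tilde O(d^2/b)$ evaluations per step. With membership queries, locating a tangent plane at depth $b$ costs another $\tilde O(db)$. We take $b=d$ for ray queries and $b=\sqrt d$ for membership queries.

**Non-symmetric bodies.** The mean must be learned together with the covariance, in only $\tilde O(d)$ steps. We use continuous exponential weights on an explicit outer approximation of $K$. This gives a bound in expectation for each competing Gaussian. Adding the covariances from $L$ independent runs makes the bound hold for all competitors at once.

**Summary.** The main new ingredient is the Hessian estimator of Sections 3 and 4. Several of its devices are borrowed:

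- Finding a good scale by averaging over scales is the principle of quantitative differentiation [Cheeger et al., 2011].
- Trading rank against sampling frequency resembles Hutch++ [Meyer et al., 2021] and multilevel Monte Carlo [Giles, 2008].
- The signed kernel in Section 4 comes from the proof of Pisier's $K$-convexity inequality [Bourgain and Milman, 1987].

Section 5 gives the algorithm and Section 6 proves Theorem 1.

## 3 Local curvature

In this section and the next, $f$ is a Minkowski functional with $h=\mathbb E[f(W)]\in[1/2,2]$, and $H=\mathbb E[f''(W)]$. By (1), $\operatorname{tr}H=h$ and $\operatorname{Lip}(f)\le6$. Fix a depth $b\in[1,d]$.

For $s\in(0,1]$ define
$$H_s(x)=\mathbb E[f''(x+sW)],\qquad h_s(x)=\operatorname{tr}H_s(x)>0 .$$
Let $(Z_r)$ be a standard Brownian motion and $x_s=Z_{1-s^2}$. As $s$ decreases, $H_s(x_s)$ is a martingale starting from $H$. Let $\mathbb P^*$ have density $h_s(x_s)/h$ on the path up to time $1-s^2$. Under $\mathbb P^*$ the process $(x_s)$ is still Markov, and
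$$\rho_s=H_s(x_s)/h_s(x_s)$$
is a martingale of positive semidefinite matrices with trace one, starting from $\rho_1=H/h$. Its conditional variance just below scale $s$ is
$$\Xi_s=\int_0^1\mathbb E^*\big[(\rho_{vs}-\rho_s)^2\,\big|\,x_s\big]\,dv .$$

**Lemma 4.** *Let $J\ge1$ and $\Omega_s=(\rho_s+I/J)^{-1}$. If $s=e^{-k}$ with $k$ uniform on $[1,1+b]$ and independent of the path, then*
$$\mathbb E^*[\Omega_s\Xi_s\Omega_s]\preceq\frac{2J^2}{b}\cdot\frac Hh .$$

*Proof.* For fixed $s'<s$ let $\Delta=\rho_{s'}-\rho_s$. Applying the resolvent identity twice gives
$$\Omega_{s'}-\Omega_s=-\Omega_s\Delta\Omega_s+\Omega_s\Delta\Omega_{s'}\Delta\Omega_s .$$
The first term has mean zero and $\Omega_{s'}\succeq I/2$. Therefore $\mathbb E^*[\Omega_s\Delta^2\Omega_s]\preceq2\,\mathbb E^*[\Omega_{s'}-\Omega_s]$.

In particular $F(k)=\mathbb E^*[\Omega_{e^{-k}}]$ is increasing. Each of its increments is at most
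$$JI-(\rho_1+I/J)^{-1}\preceq J^2\rho_1 .$$
For $t\ge0$ it follows that
$$\int_1^{1+b}\big(F(k+t)-F(k)\big)\,dk=\int_0^t\big(F(1+b+u)-F(1+u)\big)\,du\preceq tJ^2\rho_1 .$$
Substitute $v=e^{-t}$ in the definition of $\Xi_s$ and use $\int_0^\infty te^{-t}\,dt=1$. ∎

**Sampling from the curvature.** A *trial* independently draws a standard Gaussian vector, a uniform coordinate $i$, a slope $\alpha$ uniform on $[-6,6]$, and a radius $r$ with $\mathbb P(r>t)=e^{-t^2/2}$. Let $X(t)$ be the Gaussian vector with its $i$th coordinate replaced by $t$. The trial *succeeds* if $t\mapsto f(X(t))-\alpha t$ has a minimiser $t_\star\in(-r,r)$, and it then outputs $X=X(t_\star)$.

**Lemma 5.** *A trial succeeds with probability at least $1/(10d)$. Given success, $x=(1-s^2)X+s\sqrt{1-s^2}\,W$ has the law of $x_s$ under $\mathbb P^*$.*

*Proof.* The derivative of $f(X(t))$ is increasing and takes values in $[-6,6]$. Given the line, $t_\star$ therefore has sub-probability law $\partial_{ii}f(X(t))\,dt/12$, and it is accepted with probability $e^{-t_\star^2/2}$. With $\gamma$ the standard Gaussian density, the output has sub-probability law
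$$\frac{\sqrt{2\pi}}{12d}\,\gamma(u)\operatorname{tr}f''(u)\,du .$$
Its mass is $\sqrt{2\pi}\,h/(12d)\ge1/(10d)$.

The rule producing $x$ from $X$ is the conditional law of $Z_{1-s^2}$ given $Z_1$. By Bayes' rule, $x$ has density $h_s(x)/h$ with respect to the law of $Z_{1-s^2}$. ∎

**Rescaling.** From now on $s$ is as in Lemma 4 and $x=x_s$ is as in Lemma 5. Define
$$\omega(u)=f(x+su)+f(x-su)-2f(x),\qquad q=s^2e^{-L}+\max_{j\le L}\omega(3LW_j),$$
$$\phi(u)=\frac{f(x+su)-f(x)-s\langle f'(x),u\rangle}{q},\qquad \beta=\frac{s^2h_s(x)}{q}.$$
The function $\omega$ is even and convex. The function $\phi$ is convex, with $0\le\phi\le\omega/q$ and $\mathbb E[\phi''(W)]=\beta\rho_s$. Expectations involving $\phi$ or $\omega$ hold $(s,x,q)$ fixed. Call $\phi$ *tame* if
$$\beta\le2\qquad\text{and}\qquad\mathbb E[(\phi(3W)-1)_+]\le2^{2-L/4}.$$
By Jensen's inequality, a tame $\phi$ satisfies
$$\mathbb E[(\phi(U)-1)_+]\le\mathsf{neg}\quad\text{for every centred Gaussian $U$ with covariance}\preceq9I.\tag{2}$$

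**Lemma 6.** *The function $\phi$ is tame except with negligible probability, and $\beta\ge1/(22L^3)$ with probability at least $1/2$.*

*Proof.* Let $\bar\omega=\mathbb E[\omega(3LW)]$. The density of $\mathbb P^*$ cancels $h_s(x)$, so homogeneity of $f$ gives, for each $s\le1/e$,
$$\mathbb E^*\left[\frac{\bar\omega}{s^2h_s(x)}\right]=\frac{2}{s^2}\left(\sqrt{1-s^2+9L^2s^2}-\sqrt{1-s^2}\right)\le10L^2 .\tag{3}$$
Thus $\mathbb E^*[1/\beta]\le10L^3+e^{-L}/h\le11L^3$. Markov's inequality gives the second claim.

Except with probability $(2/3)^L$, the number $q$ is at least the $2/3$-quantile of $\omega(3LW)$. In that case, for $t\ge q$, Borell's lemma (Fact 9) applied to $\{u:\omega(3Lu)\le t\}$ gives
$$\mathbb P(\omega(3W)>t)\le2^{(1-L)/2}\,\mathbb P(\omega(3LW)>t).$$
By (3), $\bar\omega\le2^{L/4}s^2h_s(x)$ except with negligible probability. On both events, integration over $t\ge q$ yields
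$$\mathbb E[(\omega(3W)-q)_+]\le2^{1/2-L/4}s^2h_s(x).$$
By convexity,
$$s^2h_s(x)=\mathbb E\langle f'(x+sW),sW\rangle\le\mathbb E[f(x+2sW)]-f(x)\le\mathbb E[\omega(3W)].$$
The last two displays give $s^2h_s(x)\le2q$, and then tameness. ∎

The next lemma is a Poincaré-type inequality for the gradient. Like the inequality of Fokkema et al. [2024] for function values, it uses convexity to allow the Hessian to be singular.

**Lemma 7.** *If $\phi$ is tame, there is a function $g:\mathbb R^d\to\mathbb R^d$ with $\mathbb E[g(W)]=0$ such that*

*(a) $\mathbb E\big\|\phi'(W)-\mathbb E[\phi'(W)]-g(W)\big\|\le\mathsf{neg}$;*

*(b) $\big\|\mathbb E[g(W)W^\top]-\beta\rho_s\big\|\le\mathsf{neg}$;*

*(c) $\mathbb E[g(W)g(W)^\top]\preceq8(\rho_s^2+\Xi_s)$, and $\mathbb E\|g(W)\|^2\le8$.*

*Proof.* Let $\Psi(u)=\mathbb E[\phi(u+2W)]$, which is convex. Convexity and non-negativity give $\phi(u+2W)\ge2\langle\phi'(u),W\rangle_+$. For $v\in(0,1]$ they also give $\phi(u+2W)\ge(2-v)\langle\phi'(u+vW),W\rangle$. Taking expectations,
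$$\|\phi'(u)\|\le2\Psi(u),\qquad v\operatorname{tr}\mathbb E[\phi''(u+vW)]\le\Psi(u).\tag{4}$$

Let $(Z_r)$ now be a fresh Brownian motion, and let $A_r=\mathbb E[\phi''(Z_1)\mid Z_r]$ for $r<1$. By Itô's formula,
$$\phi'(Z_1)-\mathbb E[\phi'(Z_1)]=\int_0^1A_r\,dZ_r .$$
Let $\tau$ be the first time at which $\Psi(Z_r)\ge2$, capped at $1$. By (2), $\Psi(0)<2$. Doob's inequality and (2) give
$$\mathbb P(\tau<1)\le\mathbb E[(\Psi(Z_1)-1)_+]\le\mathsf{neg}.$$
Define $g(Z_1)=\mathbb E[\int_0^\tau A_r\,dZ_r\mid Z_1]$.

The left side of (a) is at most
$$2\,\mathbb E[\|\phi'(Z_1)\|\mathbf 1_{\tau<1}]\le4\,\mathbb E[\Psi(Z_1)\mathbf 1_{\tau<1}]\le\mathsf{neg}.$$

For (b), Itô's isometry and optional stopping give
$$\mathbb E[g(Z_1)Z_1^\top]=\mathbb E\int_0^\tau A_r\,dr=\beta\rho_s-\mathbb E[(1-\tau)A_\tau\mathbf 1_{\tau<1}].$$
The last matrix is positive semidefinite, and by (4) its trace is at most $2\,\mathbb P(\tau<1)$.

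For (c), (4) shows that $\operatorname{tr}A_r\le2/v$ for $r<\tau$, where $v=\sqrt{1-r}$. Also $A_r=s^2H_{vs}(x+sZ_r)/q$. By the definition of $\mathbb P^*$,
$$\mathbb E[A_r^2/\operatorname{tr}A_r]=\beta\,\mathbb E^*[\rho_{vs}^2\mid x_s].$$
Therefore
$$\mathbb E[gg^\top]\preceq\mathbb E\int_0^\tau A_r^2\,dr\preceq4\beta\int_0^1\mathbb E^*[\rho_{vs}^2\mid x_s]\,dv=4\beta(\rho_s^2+\Xi_s).$$
Finally, $\beta\le2$ and $\operatorname{tr}\rho_{vs}^2\le1$. ∎

## 4 Hessian estimate

Bernstein's inequality says that $|p'(0)|\le2L\max_{[-1/2,1/2]}|p|$ for polynomials $p$ of degree at most $L$. By duality, there is a finitely supported random pair $(\theta,\sigma)$ with $|\theta|\le1/2$, $|\sigma|\le2L$ and
$$\mathbb E[\sigma\theta]=1,\qquad\mathbb E[\sigma\theta^j]=0\quad\text{for }j=0,2,3,\dots,L.\tag{5}$$
Riesz's interpolation formula, applied to $p(\frac12\sin t)$, gives an explicit choice.

For independent copies $(\theta_j,\sigma_j)$, a *probe* of length $n$ is the vector
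$$y=\frac1n\sum_{j=1}^n\sigma_j\big(\phi'(U_j)-\phi'(W_j')\big),\qquad U_j=\theta_jW+\sqrt{1-\theta_j^2}\,W_j .\tag{6}$$
It is computed from $2n$ gradients of $f$.

> **Algorithm 1.** Input: $f$ and $b$.
> 1. Choose each power of two $J\in[1,d]$ with probability $1/(2J)$. With the remaining probability return $Q=0$.
> 2. Independently of $J$, draw $s$, $x$ and $q$ as in Section 3.
> 3. Draw independent probes $y_1,\dots,y_J$ of length $n=\lceil J/b\rceil$.
> 4. Return $Q=I-\big(I+J\sum_{i=1}^Jy_iy_i^\top\big)^{-1}$.

**Proposition 8.** *The output satisfies $0\preceq Q\preceq I$ and*
$$\mathbb E[Q]\preceq CL^3\,\frac Hh+\mathsf{neg}\,I,\qquad\mathbb E[\operatorname{tr}Q]\ge cL^{-14}.$$
*These guarantees can be achieved with an expected $\tilde O(d^2/b)$ evaluations of $f$, or with an expected $\tilde O(d^2/b+db)$ queries of the form "is $f(u)\le t$?".*

*Proof.* The implementation and its cost are in Appendix A. The bounds $0\preceq Q\preceq I$ are immediate.

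*Upper bound.* By Lemma 6, the event that $\phi$ is not tame contributes at most $\mathsf{neg}\,I$. Condition on $J$ and on $(s,x,q)$ with $\phi$ tame, and drop the subscript $s$.

Let $\tilde y$ and $\tilde Q$ be defined with $g$ in place of $\phi'$. The map $V\mapsto(I+VV^\top)^{-1}$ is $1$-Lipschitz in operator norm, because $\|(I+VV^\top)^{-1}V\|\le1/2$. Lemma 7(a) therefore gives $\mathbb E\|Q-\tilde Q\|\le\mathsf{neg}$.

Write $g=\sum_jg_j$ for the Hermite expansion of $g$. Then $\mathbb E[\tilde y\mid W]=\sum_j\mathbb E[\sigma\theta^j]\,g_j(W)$, and the coefficients with $j>L$ have magnitude at most $2L\,2^{-L}$. By (5) and Lemma 7(b,c), this conditional mean is within negligible $L^2$ distance of $\beta\rho W$. Given $W$, the summands in (6) are independent. Hence
$$\mathbb E[\tilde y\tilde y^\top]\preceq\beta^2\rho^2+\frac{8L^2}{n}\mathbb E[gg^\top]+\mathsf{neg}\,I\preceq CL^2\Big(\rho^2+\frac\Xi n\Big)+\mathsf{neg}\,I .$$

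For every vector $v$,
$$v^\top\tilde Qv=\min_u\Big(\|v-u\|^2+J\sum_i\langle\tilde y_i,u\rangle^2\Big).$$
Choose $u=\Omega v/J$, so that $v-u=\rho\Omega v$. Since $(\rho\Omega)^2\preceq J\rho$,
$$\mathbb E[\tilde Q]\preceq(\rho\Omega)^2+\Omega\,\mathbb E[\tilde y\tilde y^\top]\,\Omega\preceq CL^2\Big(J\rho+\frac{\Omega\Xi\Omega}{n}\Big)+\mathsf{neg}\,I .$$
Average over $(s,x,q)$ using $\mathbb E^*[\rho]=H/h$, Lemma 4 and $n\ge J/b$. The result is $\mathbb E[Q\mid J]\preceq CL^2JH/h+\mathsf{neg}\,I$. Summing over the at most $L$ values of $J$, with weights $1/(2J)$, proves the upper bound.

*Lower bound.* By Lemma 6, with probability at least $1/3$ the function $\phi$ is tame and $\beta\ge cL^{-3}$. Condition on such a triple $(s,x,q)$.

The eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $\rho$ sum to one, so $i\lambda_i\ge1/L$ for some $i$. Consider the power of two $J$ with $2J-1\le i<4J-1$, and condition on its being chosen. Then $\lambda_{2J-1}\ge1/(4JL)$.

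Given $y_2,\dots,y_J$, choose a $J$-dimensional subspace that is orthogonal to these vectors and lies in the span of the top $2J-1$ eigenvectors. Let $P$ be the orthogonal projection onto it. Then
$$\operatorname{tr}(P\rho)\ge\frac1{4L},\qquad\Big(I+J\sum_{j\ge2}y_jy_j^\top\Big)^{-1}\succeq P .$$
By the Sherman–Morrison formula and exchangeability of the probes,
$$\mathbb E[\operatorname{tr}Q]\ge J\,\mathbb E\left[\frac{J\|Py_1\|^2}{1+J\|Py_1\|^2}\right].\tag{7}$$

Let $W$ be the common Gaussian in the definition of $y_1$, and put $\xi=\langle y_1,PW\rangle$. Integration by parts and $\mathbb E[\sigma\theta]=1$ give
$$\mathbb E[\xi]=\beta\operatorname{tr}(P\rho)\ge\frac{\beta}{4L}.$$
For $U=U_j$ or $U=W_j'$, convexity and $\phi\ge0$ give
$$|\langle\phi'(U),PW\rangle|\le\max_\pm\phi(U\pm PW).$$
Given $\theta_j$ and $P$, both arguments are centred Gaussians with covariance at most $4I$. Thus (2) implies $\mathbb E[(\xi-4L)_+]\le\mathsf{neg}$, and so
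$$\mathbb P\big(\xi\ge\beta/(8L)\big)\ge c\beta/L^2 .$$
Also $\|PW\|^2\le JL$ except with negligible probability. When both events hold, Cauchy–Schwarz gives $J\|Py_1\|^2\ge\beta^2/(64L^3)$.

The right side of (7) is therefore at least $cJ\beta^3/L^5\ge cJL^{-14}$. This value of $J$ is chosen with probability $1/(2J)$, which proves the lower bound. ∎

## 5 Algorithm

A run of the algorithm maintains a covariance $\Sigma_t$ and an explicit log-concave weight function $w_t$. Let $p_t$ be the probability density proportional to $w_t$, and let $\operatorname{sd}_t$ denote standard deviation under $p_t$. Three operations are used.

(a) To *draw a slack function*, set $Y=\pi_{\mu_t}'(\Sigma_t^{1/2}W)$ and $\ell(x)=1-\langle Y,x-\mu_t\rangle$. This function is non-negative on $K$.

(b) To *test* a slack function, average $\langle Y,V_j\rangle^2$ over $L$ independent centred Gaussians $V_j$ with the covariance of $p_t$. The function is *flagged* if the average exceeds $100^2$. A test needs only $L$ directional derivatives.

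(c) To *cut* with an affine function $\ell$, set $w_{t+1}=w_t\mathbf 1\{\ell\ge0\}$ and end the round. This is the centre-of-gravity step, as in Bertsimas and Vempala [2004].

> **Algorithm 2 (one run).** Set $\Sigma_1=R^2I$ and $w_1=\mathbf 1_{\mathbb B(R)}$. Variables that are not updated keep their values. For $t=1,\dots,T$:
> 1. Let $\nu_t$ be the mean of $p_t$. If $\nu_t\notin2K$, cut with $\ell(x)=1-\langle\pi'(\nu_t+W/(dL)),x\rangle$.
> 2. Set $\mu_t=\nu_t/4$ and $f_t(u)=\pi_{\mu_t}(\Sigma_t^{1/2}u)$.
> 3. Let $\hat h_t=\frac1L\sum_{j=1}^Lf_t(W_j)$. If $\hat h_t\le2$, stop and return $(\mu_t,\Sigma_t)$.
> 4. Test $N$ independent slack functions. If one is flagged, cut with it.
> 5. Get $Q_t$ from Algorithm 1 applied to $f_t/\hat h_t$. Set $\Sigma_{t+1}^{-1}=\Sigma_t^{-1/2}(I+Q_t)\Sigma_t^{-1/2}$.
> 6. Draw a fresh slack function $\ell_t$. If $\operatorname{sd}_t(\ell_t)\le200$, set $w_{t+1}=w_te^{\eta\ell_t}$.

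A round that reaches line 5 is a *Newton round*. The full algorithm makes $L$ independent runs. If $m$ of them return pairs $(\mu^{(j)},\Sigma^{(j)})$, it outputs the map $x\mapsto\Sigma^{-1/2}(x-\mu)$, where
$$\mu=\frac1m\sum_{j=1}^m\mu^{(j)},\qquad\Sigma=\frac1{144m^4}\sum_{j=1}^m\Sigma^{(j)}.\tag{8}$$
When $K=-K$, set $\mu_t=0$ and omit lines 1, 4 and 6.

**Computation.** The density $p_t$ is log-linear on a known intersection of a ball with half-spaces, so computing with it needs no queries. We write the proof for exact moments. Its constants leave room for an error of $1/100$ of a standard deviation in every linear functional of the mean, and for a factor $1.01$ in the covariance. Log-concave sampling achieves this in polynomial time with negligible failure probability [Lovász and Vempala, 2007]. Appendix A replaces derivatives by finite differences.

**Constants.** We take $T=dL^{16}$ and $N=L^5T$, and $\eta$ is a small universal constant. The depth is $b=d$ for ray queries and $b=\sqrt d$ for membership queries.

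## 6 Proof of Theorem 1

There are at most $LT=\tilde O(d)$ rounds in total. Apart from line 5, each costs $\tilde O(d)$ queries (Appendix A). For $a>0$, the question "is $f_t(u)\le a$?" is one membership query. Proposition 8 therefore gives the stated query bounds.

It remains to prove correctness. Steps 1–3 concern one run, whose variables are frozen once it stops. Write $\bar H_t=\mathbb E[f_t''(W)]$ and $\bar h_t=\mathbb E[f_t(W)]$, with expectation over $W$ only. By (1) and Gaussian concentration, $|\hat h_t-\bar h_t|\le\bar h_t/2$ except with negligible conditional probability. When this holds, stopping implies $\bar h_t\le4$. Continuing implies that $\bar h_t\ge1$ and that Proposition 8 applies.

**Step 1: Centres.** If line 2 is reached, then $2\mu_t\in K$. Every slack function is affine and satisfies $\ell(\mu_t)=1$, $\ell(0)\ge0$ and $\ell(2\mu_t)\ge0$. Hence
$$0\le\ell(0)\le2,\qquad\ell(\nu_t)\le4,\qquad\langle Y,x\rangle\le2\pi(x)\quad\text{for all }x.\tag{9}$$
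The last inequality holds because $\langle Y,x\rangle\le\ell(0)$ on $K$.

By (9) and Fact 10, for small enough $\eta$, line 6 at most doubles $\int w_t$. Call a cut *effective* if it multiplies this integral by at most $3/4$. Except with negligible probability, all cuts are effective:

- In line 1, $\pi$ is $1$-Lipschitz, so $\ell(\nu_t)\le-1+2\|W\|/(dL)<0$. By Fact 10, a fraction at least $1/e$ is removed.
- In line 4, chi-squared concentration shows that every flagged function has $\operatorname{sd}_t(\ell)\ge50$. By (9) and Fact 10, a fraction at least $1/e-4/50>1/4$ is removed.

Let $\ell_t^+=\ell_t$ if line 6 updates the weights in round $t$, and $\ell_t^+=0$ otherwise. Put $\Lambda=\sum_t\ell_t^+$. No cut removes a point of $K$, so $w_{T+1}=e^{\eta\Lambda}$ on $K$.

Fix $z\in K$. Since $\Lambda$ is affine and non-negative on $K$, it is at least $\Lambda(z)/2$ on $(z+K)/2$. This set has volume at least $2^{-d}\operatorname{vol}(\mathbb B(1))$. Let $n_{\rm cut}$ and $n_{\rm new}$ count effective cuts and Newton rounds. Comparing the upper and lower bounds on $\int w_{T+1}$ gives, on every sample path,
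$$\frac\eta2\Lambda(z)+n_{\rm cut}\log\frac43\le d\log(2R)+n_{\rm new}\log2 .\tag{10}$$
In particular, $\Lambda(z)\le CT$.

**Step 2: A fixed competitor.** Suppose $\mathcal N(z,B_0B_0^\top)$ fits in $K$, with $B_0$ square. We claim that
$$\mathbb E\big\|\Sigma_{T+1}^{-1/2}B_0\big\|_*\le CL^4T.\tag{11}$$

Fitting implies $z\in K$ and $\|B_0\|\le R$. The symmetric convex set $\{u:z\pm B_0u\in K\}$ has Gaussian measure at least $4/5$. By Fact 9, $z+B_0W/L\in K$ except with negligible probability.

Append a column to form $B=[B_0,z]/L$, and let $X\sim\mathcal N(2z,BB^\top)$. We can write
$$X=(z+B_0W/L)+(1+\chi/L)z$$
with $\chi$ a standard real Gaussian. So $X\in3K$ except with negligible probability. Since $\pi(X)\le\|X\|$ and $\mathbb E\|X\|^2\le CdR^2$, Cauchy–Schwarz gives $\mathbb E[\pi(X)]\le4$.

Define
$$S_t=(\Sigma_t^{-1/2}BB^\top\Sigma_t^{-1/2})^{1/2},\qquad\Phi_t=\operatorname{tr}S_t=\|\Sigma_t^{-1/2}B\|_* .$$
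Then $\Phi_1\le d$, and $\Phi_t$ changes only in Newton rounds. Using $\|UV\|_*\le\frac12(\|U\|_F^2+\|V\|_F^2)$ for the Frobenius norm,
$$\Phi_{t+1}=\big\|(I+Q_t)^{1/2}S_t^{1/2}\cdot S_t^{1/2}\big\|_*\le\Phi_t+\tfrac12\operatorname{tr}(Q_tS_t).\tag{12}$$

Condition on the history before round $t$, and suppose line 2 is reached. Let $\ell$ and $Y$ be generated from $W$. The vector $2z+\Sigma_t^{1/2}S_tW$ has the law of $X$, and $-\langle Y,z\rangle\le\ell(z)$. Integration by parts and (9) give
$$\operatorname{tr}(\bar H_tS_t)=\mathbb E\langle Y,\Sigma_t^{1/2}S_tW\rangle\le8+2\,\mathbb E[\ell(z)].$$
By (1) and (9), every slack function also satisfies
$$\ell(z)\le2+\|\Sigma_t^{1/2}Y\|\,\|\Sigma_t^{-1/2}z\|\le2+3\bar h_tL\Phi_t .$$
Let $a_t=\mathbb P(\operatorname{sd}_t(\ell)>200)$. If $\bar h_t\ge1$, the last two displays imply
$$\frac{\operatorname{tr}(\bar H_tS_t)}{\bar h_t}\le12+2\,\mathbb E\big[\ell(z)\mathbf 1\{\operatorname{sd}_t(\ell)\le200\}\big]+6La_t\Phi_t .$$

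A slack function with standard deviation above $200$ is flagged with probability at least $1/2$. The probability of a Newton round is therefore at most $(1-a_t/2)^N$, and $a_t(1-a_t/2)^N\le2/N$. Lines 5 and 6 use fresh randomness. On the negligible event that $\hat h_t$ is inaccurate, we use $Q_t\preceq I$. Combining these observations with (12) and Proposition 8 yields
$$\mathbb E[\Phi_{t+1}]\le\Big(1+\frac{CL^4}{N}+\mathsf{neg}\Big)\mathbb E[\Phi_t]+CL^3\big(1+\mathbb E[\ell_t^+(z)]\big).$$
Since $N=L^5T$ and $\Lambda(z)\le CT$, iteration gives $\mathbb E[\Phi_{T+1}]\le CL^3T$. This proves (11).

In the symmetric version $\ell(z)\le2$ always. Then $\operatorname{tr}(\bar H_tS_t)\le12$, and (11) follows directly from (12).

**Step 3: Termination.** The Gaussian $\mathcal N(0,I/(10d))$ fits in $\mathbb B(1)$. By (11), the arithmetic–geometric mean inequality and Jensen's inequality,
$$\mathbb E\log\det(R^2\Sigma_{T+1}^{-1})\le2d\log\Big(\frac Rd\,\mathbb E\|\Sigma_{T+1}^{-1/2}\|_*\Big)\le CdL .$$
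The log-determinant starts at zero, and a Newton round increases it by $\log\det(I+Q_t)\ge\frac12\operatorname{tr}Q_t$. Proposition 8 therefore gives $\mathbb E[n_{\rm new}]\le CdL^{15}$.

If the run does not stop and all cuts are effective, then $n_{\rm cut}+n_{\rm new}=T$. In that case (10) forces $n_{\rm new}\ge T/5$, which has probability at most $C/L$ by Markov's inequality. The same holds in the symmetric version, where there are no cuts.

Call a run *successful* if it stops with $\bar h_t\le4$. A run is thus successful with probability at least $1/2$, and it stops unsuccessfully with negligible probability.

**Step 4: All competitors at once.** Except with negligible probability, at least $L/4$ runs succeed and no other run returns a pair. Given the set of successful runs, their inverse covariances are independent copies of a random matrix $P$ with $R^{-2}I\preceq P\preceq2^TI$. By (11), for every Gaussian $\mathcal N(z,B_0B_0^\top)$ that fits,
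$$\mathbb E\|P^{1/2}B_0\|_*\le CL^4T.$$

We centre the law of $P$ in the manner of Tyler [1987]. The function
$$G\mapsto\mathbb E\log\det(G+P)-\tfrac12\log\det G$$
tends to infinity when an eigenvalue of $G$ tends to zero or infinity, so it has a positive definite minimiser $G$. Put $\tilde P=G^{-1/2}PG^{-1/2}$. The first-order condition is
$$\mathbb E[(I+\tilde P)^{-1}]=I/2 .$$

Let $S=(G^{1/2}B_0B_0^\top G^{1/2})^{1/2}$. Since $\sqrt a\ge a/(1+a)$ for $a\ge0$,
$$\mathbb E\|P^{1/2}B_0\|_*=\mathbb E\|\tilde P^{1/2}S\|_*\ge\mathbb E\operatorname{tr}\big(\tilde P(I+\tilde P)^{-1}S\big)=\tfrac12\|G^{1/2}B_0\|_* .$$
So the deterministic matrix $G$ satisfies $\|G^{1/2}B_0\|_*\le CL^4T$ for every competitor.

Next, $\tilde P^{-1}\succeq(I+\tilde P)^{-1}$. The matrix Chernoff bound (Fact 11) shows that, except with negligible probability,
$$\sum_{j=1}^m\Sigma^{(j)}\succeq\frac m4G^{-1}\succeq G^{-1}.$$
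On this event, (8) gives $\|\Sigma^{-1/2}B_0\|_*\le CL^6T=CdL^{22}$ for all competitors simultaneously.

Finally, convexity of $K$ gives $\pi_\mu(\frac1m\sum_jx_j)\le\max_j\pi_{\mu^{(j)}}(x_j)$ for any vectors $x_j$. Take $x_j=(\Sigma^{(j)})^{1/2}W_j$. The right side has mean at most $4m$, and $\frac1{12m^2}\sum_jx_j$ has covariance $\Sigma$. Hence $\mathbb E[\pi_\mu(\Sigma^{1/2}W)]\le1/3$. This proves (a).

**Step 5: Geometry.** Work in the new coordinates and put $D=CdL^{22}$.

For (b), (1) shows that $\pi$ is $1$-Lipschitz, so $\mathbb B(1)\subset K$. Also
$$M(K^\circ)=\mathbb E[\pi(W)]/\mathbb E\|W\|\le d^{-1/2}.$$
For $x\in K$, the Gaussian $\mathcal N(x/2,xx^\top/16)$ fits in the segment $[0,x]$. Hence $\|x\|\le4D$.

For (c), $\mathbb P(W\in K)\ge2/3$ implies $\operatorname{vol}(K)\ge\frac23(2\pi)^{d/2}\ge1$. Let $z$ and $\Gamma$ be the mean and covariance of the uniform law on $K$. By Fact 12 and Markov's inequality, $\mathcal N(z,\Gamma/(CL)^2)$ fits in $K$, so $\operatorname{tr}\Gamma^{1/2}\le CLD$. Since Gaussians maximise entropy for a given covariance,
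$$\operatorname{vol}(K)^{1/d}\le\sqrt{2\pi e}\,(\det\Gamma)^{1/(2d)}\le CLD/d .$$

For (d), let $F(W)$ maximise $\langle x,W\rangle$ over $x\in K$, and put $B=\mathbb E[F(W)W^\top]$. By Fact 13, $\mathcal N(0,BB^\top/(CL)^2)$ fits in $K$. Therefore
$$M(K)\,\mathbb E\|W\|=\operatorname{tr}B\le CLD .$$
All claims hold with $\kappa=CL^{23}$. ∎

## 7 Discussion

**Bandit convex optimisation.** Part (b) gives every convex body the best value $d^{-1/2}$ of the geometric parameter of Fokkema et al. [2024], without a sampling oracle. The outer radius exceeds theirs by a polylogarithmic factor. The improvement is in the oracle cost of positioning, and we claim no new regret exponent.

**Isotropic position.** Step 5 controls $\operatorname{tr}\Gamma^{1/2}$, which still permits a few large eigenvalues of the covariance. Theorem 1 therefore does not produce an isotropic position, and it does not conflict with lower bounds for that task.

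**Membership queries.** The exponent for membership queries now lies between $2$ and $5/2$, and we have not closed this gap. The extra cost comes from finding a new tangent plane to high precision at each sampled location. We also do not know whether a subcubic bound is possible at inverse-polynomial precision.

**Constants.** No attempt was made to reduce the logarithmic factors or the arithmetic cost. The algorithm is not practical as stated.

## Appendix A. Implementation with oracles

Derivatives are estimated by finite differences at random points, as in Lee et al. [2018]. Let $F$ be convex and $G$-Lipschitz. Let $U$ be Gaussian with covariance at least $s^2I$, and let $v$ be an independent unit vector. Then
$$\mathbb E\left|\frac{F(U+\zeta v)-F(U)}\zeta-\partial_vF(U)\right|\le\mathbb E[\partial_vF(U+\zeta v)-\partial_vF(U)]\le\frac{G\zeta}s .\tag{13}$$
The first inequality is convexity. The second holds because the two Gaussians are within total variation distance $\zeta/(2s)$.

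With threshold queries, function values are found by bisection. Every search runs for a prescribed number of steps. Thus the cost bounds and $0\preceq Q\preceq I$ hold even on failure events.

**The point $x$.** Make at most $dL$ trials, and return $Q=0$ if none succeeds or some radius exceeds $L$. This has negligible probability.

In a trial, let $t_\star(\alpha)$ be the minimiser on $[-L,L]$. Bisect to an interval of length $\zeta$, comparing $\alpha$ with forward difference quotients of step $\zeta$ computed from values of accuracy $\zeta^2$. By convexity the result satisfies, almost surely,
$$t_\star(\alpha-2\zeta)-2\zeta\le\hat t\le t_\star(\alpha+2\zeta)+2\zeta .$$
Since $t_\star$ is monotone and $\alpha$ has bounded density, $\mathbb E|\hat t-t_\star|\le CL\zeta$.

Use $\zeta=e^{-L}$ to decide whether each trial succeeds. The radius is independent and has bounded density, so all decisions are correct except with negligible probability. Repeat the search for the first successful trial with $\zeta=se^{-L}$. After the Gaussian in Lemma 5 is added, the law of $x$ changes by a negligible amount in total variation. The cost is $\tilde O(d+b)$ evaluations or $\tilde O(d+b^2)$ threshold queries.

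**The number $q$.** Compute it to accuracy $s^2e^{-L}/2$, at a cost of $\tilde O(b)$ queries. Lemma 6 uses only that $q$ is at least the maximum in its definition and exceeds that maximum by $O(s^2e^{-L})$. Both properties are preserved, and $q\ge s^2e^{-L}/2$.

**The probes.** Apply (13) with $\zeta=s^2e^{-4L}$ and values of accuracy $\zeta se^{-4L}$. Except with negligible probability, every partial derivative of $f$ is obtained to accuracy $e^{-L}q/s$. Differences of $\phi'$ are $s/q$ times differences of $f'$. Hence $Q$ changes negligibly, which preserves both inequalities in Proposition 8.

A gradient costs $d+1$ evaluations, and the expected number of gradients is
$$\sum_J\frac1{2J}\cdot2J\lceil J/b\rceil\le L+\frac{2d}b .$$
This gives $\tilde O(d^2/b)$ evaluations.

With threshold queries, the first gradient costs $O(d(b+L))$. If $\phi$ is tame, (2) and (4) show that $\|\phi'\|\le4$ at all probe points except with negligible probability. Each later difference quotient then lies within $O(q/s)$ of the corresponding coordinate of the first gradient. The value at its base point costs $O(b+L)$ queries. After that, $O(L)$ queries per coordinate determine the quotient to accuracy $e^{-L}q/s$. Each later gradient thus costs $O(dL)$, and the total is $\tilde O(db+d^2/b)$.

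**Algorithm 2.** Abort a run if $\|\Sigma_t^{-1/2}\|>e^L$. By (11), which also holds for the stopped run, this has negligible probability. Since $\mu_t+\mathbb B(1/2)\subset K$, the function $\pi_{\mu_t}$ is $2$-Lipschitz. By (13) with $\zeta=e^{-4L}$, each derivative outside line 5 can be found to accuracy $e^{-L}$ with $O(L)$ queries of either kind, except with negligible probability. A union bound covers the gradients at all $N$ tested points, although at most one is computed.

Add a negligible constant to each computed $\ell$ so that it dominates the exact function on $\mathbb B(R)$. It is then non-negative on $K$, and the inequalities in Step 1 have room for the perturbation. In the analysis, discard the first round in which one of these derivatives or a moment estimate is inaccurate, freeze the run, and count it as unsuccessful. This changes the conditional expectations of $Q_t$ and $\ell_t^+(z)$ only negligibly, so Steps 2–4 are unaffected. The cost per round, apart from line 5, is $O(NL^2+dL)=\tilde O(d)$.

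## Appendix B. Proof of Theorem 2

Let $k=\lfloor d/2\rfloor$, and let $G$ be a $k\times d$ standard Gaussian matrix with rows $g_i$. Set
$$K=\{x:\|x\|\le d^5,\ \|Gx\|_\infty\le2\sqrt d\}.$$
With probability $1-o(1)$, this body contains $\mathbb B(1)$. It suffices to show that every deterministic algorithm making $n\le d^2/20$ queries succeeds with probability $o(1)$.

Since $K$ is symmetric, a correct output gives a centred ellipsoid with $\mathcal E\subset K\subset d^2\mathcal E$. Then $\mathcal E$ contains $\mathbb B(d^3)\cap\ker G$, so its $d-k$ longest semi-axes have length at least $d^3$. Let $P$ project onto their span. For each unit vector $u$ in this span, $|\langle g_i,u\rangle|\le2d^{-5/2}$. Success therefore implies $\|GP\|_F\le1/d$.

Give each answer a *label*. For a membership query, the label is the answer. For a ray query $(\mu,x)$, it records that $\mu$ is not interior, or names a constraint attaining the value of $\pi_\mu(x)$. There are at most $2k+2\le d^2$ labels. Given its label, the answer is determined by at most two linear measurements of $G$, namely $\langle g_i,\mu\rangle$ and $\langle g_i,x\rangle$.

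Fix a sequence of labels in advance, and run the algorithm with answers computed as if these labels were correct. Define its behaviour arbitrarily on impossible answers. This run makes at most $2n$ adaptive linear measurements. Conditional on them, $P$ is fixed and $G$ remains standard Gaussian along a subspace of codimension at most $2n$.

That subspace meets $\{V:VP=V\}$ in dimension at least $k(d-k)-2n$. If $\|GP\|_F\le1/d$, then each of this many independent standard Gaussian coordinates is at most $1/d$ in absolute value. This has probability at most $d^{-(k(d-k)-2n)}$.

The true run coincides with the run for one of the at most $d^{2n}$ label sequences. Its success probability is thus at most $d^{4n-k(d-k)}=o(1)$. ∎

## Appendix C. Proof of Corollary 3

Apply the symmetric version of Theorem 1 with $\delta=1/10$, and work in the new coordinates. The determinant of the change of coordinates is known. Define
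$$\mathcal Z(\lambda,\alpha)=\int\exp\big(-\lambda d\,\pi(x)-\alpha\|x\|^2/2\big)\,dx,\qquad\text{so that}\quad\mathcal Z(1,0)=d!\,d^{-d}\operatorname{vol}(K).$$

Under the probability measure $\nu\propto e^{-d\pi}$, the mean of $\pi$ is $1$, so $\nu(2K)\ge1/2$. By (d) and Fact 14, $2K$ is covered by $e^{C\varepsilon d}$ balls of radius $r=\kappa\sqrt{d/\varepsilon}$. The function $x\mapsto\nu(x+\mathbb B(r))$ is even and log-concave, so it is largest at zero. Hence $\nu(\mathbb B(r))\ge\frac12e^{-C\varepsilon d}$. With $\alpha=\varepsilon^2/\kappa^2$, and using $\varepsilon d\ge1$,
$$0\le\log\mathcal Z(1,0)-\log\mathcal Z(1,\alpha)\le C\varepsilon d .$$

Let $\mathbb E_\lambda$ be expectation under the density proportional to the integrand of $\mathcal Z(\lambda,\alpha)$. The value $\mathcal Z(0,\alpha)$ is explicit, and
$$\frac1d\log\frac{\mathcal Z(0,\alpha)}{\mathcal Z(1,\alpha)}=\int_0^1\mathbb E_\lambda[\pi]\,d\lambda .$$
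The function $\lambda\mapsto\mathbb E_\lambda[\pi^2]$ is decreasing, so it is at most $C/\alpha$ by (a) and (1). By Chebyshev's inequality, $C/(\alpha\varepsilon^2)$ independent samples with uniform $\lambda$ estimate the integral to accuracy $\varepsilon$ with probability at least $9/10$.

The function $\lambda d\,\pi$ is $d$-Lipschitz. By Fact 15 each sample costs $\tilde O(d^2/\alpha)$ evaluations, with total variation errors summing to at most $1/10$. The total is $\tilde O(d^2/(\alpha^2\varepsilon^2))=\tilde O(d^2\varepsilon^{-6})$. ∎

## Appendix D. Technical facts

Facts 9, 13 and 14 are in Artstein-Avidan et al. [2015].

**Fact 9 (Borell).** If $A$ is symmetric and convex with $a=\mathbb P(W\in A)>1/2$, then $\mathbb P(W\notin tA)\le a\big((1-a)/a\big)^{(t+1)/2}$ for $t\ge1$.

**Fact 10 [Lovász and Vempala, 2007].** A log-concave real random variable $\xi$ with mean zero and variance one has density at most $1$. It satisfies $\mathbb P(\xi\le0)\ge1/e$ and $\mathbb P(|\xi|>t)\le e^{1-t}$.

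**Fact 11 [Tropp, 2012].** If $X_1,\dots,X_m$ are independent $d\times d$ matrices with $0\preceq X_j\preceq I$ and $\mathbb E[X_j]=I/2$, then $\sum_jX_j\succeq mI/4$ with probability at least $1-de^{-m/16}$.

**Fact 12 [Bizeul and Klartag, 2025].** If the uniform law on a convex body has mean zero and identity covariance, then its Minkowski functional satisfies $\mathbb E[\pi(W)]\le C\log(2d)$.

**Fact 13 (Pisier).** If $K=-K$, the map $F:\mathbb R^d\to K$ is measurable and $B=\mathbb E[F(W)W^\top]$, then $\mathbb E[\pi(BW)]\le C\log(2d)$.

**Fact 14 (Sudakov).** A convex body $K$ can be covered by $\exp(CdM(K)^2/r^2)$ balls of radius $r$.

**Fact 15 [Gopi et al., 2022].** Let $F$ be convex, $G$-Lipschitz and minimised at zero, and let $\alpha\in(0,1]$. The density proportional to $\exp(-F(x)-\alpha\|x\|^2/2)$ can be sampled to total variation error $\zeta$ with an expected $(1+G^2/\alpha)\operatorname{polylog}(d,G,1/\alpha,1/\zeta)$ evaluations of $F$.
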